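\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\prox}{\mathop{\mathbf{prox}}\nolimits}
\newcommand{\dom}{\mathop{\mathbf{dom}}}
\newcommand{\Lap}{\mathcal{G}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\vv}{\bm{v}}

\title{Sharp Convergence Rates without the KL Property\\ in Joint Laplacian Stratified Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Joint Laplacian stratified models fit one model per stratum while learning the graph that ties the strata together. Cheng, Zhang, Agrawal and Boyd train them with the monotone accelerated proximal gradient method (MAPG). Their convergence theorem gives a rate only under the Kurdyka--{\L}ojasiewicz (KL) property. Without that property, the known bound on the number of iterations needed to reach residual $\epsilon$ has order $\epsilon^{-2}$. In this paper, we first show that their conclusion under the KL property leaves little room: its sublinear rates are attained, and the iterates need not converge. We then remove the KL hypothesis, changing neither the algorithm nor the objective. For losses with smoothness of order $p$ and a definable regularizer, possibly nonconvex and discontinuous, only $O(\epsilon^{-\beta})$ iterations have residual above $\epsilon$. Here $\beta=\min\{2,\,1+(d-1)/(p-1)\}$, and $d$ counts the model parameters but not the edge weights. Infinitely differentiable losses therefore need $\epsilon^{-1-o(1)}$ iterations. We also give an explicit condition under which the iterates converge linearly to the global minimizer. Finally, we construct examples showing that the exponent $\beta$ is exact for every $p$ and $d$.
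\end{abstract}

\section{Introduction}

\paragraph{Joint Laplacian stratified models.}
A stratified model has a parameter $\theta_j\in\R^n$ and a loss $l_j$ for each of $K$ strata, together with a common regularizer $r$. Laplacian regularization pulls together the parameters of strata that are adjacent in a weighted graph \cite{TBB19}. Cheng, Zhang, Agrawal and Boyd \cite{CZAB23} learn the weight matrix $W$ along with $\Theta=[\theta_1\cdots\theta_K]$. They minimize $F=f+g$ over $\x=(\Theta,W)$, where
\begin{equation}\label{eq:model}
\begin{split}
f(\x)&=\sum_{j}l_j(\theta_j)+\frac12\sum_{i<j}W_{ij}\|\theta_i-\theta_j\|^2
+\frac{\lambda_2(1-\eta)}{2}\|W-W_0\|_F^2\\
&\quad-\lambda_1\log\det(\mu I+\Lap(W)),\\
g(\x)&=\sum_{j}r(\theta_j)+\lambda_2\eta\|W\|_1+\mathcal I_{W\ge0}.
\end{split}
\end{equation}
Here $\Lap(W)$ is the graph Laplacian and $\mathcal I$ is an indicator function. The matrix $W$ and the prior $W_0$ lie in the space of symmetric matrices with zero diagonal, with the Frobenius norm. Throughout, $\lambda_1,\lambda_2,\mu>0$ and $\eta\in[0,1]$.

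\paragraph{Convergence of the training algorithm.}
The problem is solved in \cite{CZAB23} by the MAPG method of Li and Lin \cite{LL15}, recalled in Algorithm~\ref{alg}. Each iteration computes a proximal gradient step $\vv_{k+1}$ from $\x_k$ with stepsize $\alpha_x$, and an extrapolated step $\z_{k+1}$ with stepsize $\alpha_y$. It keeps the one with the smaller objective value. We measure progress by
\[
G_k=\|\vv_{k+1}-\x_k\|/\alpha_x,\qquad N(\epsilon)=\#\{k\ge1:G_k>\epsilon\}.
\]
For the stepsizes used below, $F$ has a subgradient of norm at most $2G_k$ at $\vv_{k+1}$. A residual $G_k\le\epsilon$ occurs within the first $N(\epsilon)+1$ iterations.

The main convergence result of \cite{CZAB23}, their Theorem~2, states that for suitable fixed stepsizes the iterates are bounded and their limit points are critical. If $F$ also has the KL property with desingularizing function $\frac Cs t^s$, then $F(\x_k)$ converges at least linearly for $s\ge1/2$, and as $O(k^{-1/(1-2s)})$ for $s<1/2$. This property at a point $\bar\x$ means that
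\[
(F(\x)-F(\bar\x))^{1-s}\le C\operatorname{dist}(0,\partial F(\x))
\]
whenever $\x$ is near $\bar\x$ and $F(\x)$ is slightly above $F(\bar\x)$. It can fail for $C^\infty$ losses, and then their argument gives only $N(\epsilon)=O(\epsilon^{-2})$. When it holds, the exponent, the constant and the iteration at which the rate sets in all depend on the data in an unspecified way.

\paragraph{Contributions.}
We make three contributions. First, we show that the sublinear rates in \cite{CZAB23} are attained, and that convergence of the values does not imply convergence of the iterates (Theorem~\ref{thm:limits}). Second, we prove a rate with no KL hypothesis, whose exponent falls from $2$ to $1$ as the losses become smoother (Theorem~\ref{thm:main}). The same theorem gives an $O(1/\epsilon)$ bound that is uniform over least squares and logistic data, and a checkable condition for linear convergence to the global minimizer. Third, we prove a lower bound with the same exponent, for every order of smoothness and every dimension (Theorem~\ref{thm:lower}).

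\section{Motivation: Limits of the KL analysis}

One could try to strengthen the theorem of \cite{CZAB23} while keeping its hypotheses. Momentum might give a faster rate, and the KL property usually gives convergence of the whole sequence. For MAPG both fail, already with one stratum, where $F=l_1+r$ up to a constant. The proof is in Appendix~\ref{app:limits}.

\begin{theorem}\label{thm:limits}
Each of the following occurs for an instance of \eqref{eq:model} with $K=1$ that satisfies Assumptions~\ref{as:l}--\ref{as:def}, has an $L$-Lipschitz gradient $\nabla f$, and is run with stepsizes at most $1/(2L)$.
\begin{itemize}
\item[(a)] $F$ is semialgebraic and has the KL property with $s=1/2$, the values $F(\x_k)$ decrease strictly, and $\{\x_k\}$ has eight limit points.
\item[(b)] For any prescribed $s\in(0,1/2)$, $F$ has the KL property with that $s$, and $k^{1/(1-2s)}(F(\x_k)-\min F)$ has a finite positive limit.
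\end{itemize}
\end{theorem}

\begin{remark}
The example in (a) uses $\alpha_y=3\alpha_x$. The same cycle occurs with $\alpha_y=\alpha_x$ if strict decrease is not required. Its cause is that MAPG accepts a long step in exchange for an arbitrarily small gain.
\end{remark}

We therefore turn to the hypothesis, and ask what rate is left when the KL property is dropped.

\section{Our method}

Since the iterates can jump, we follow their objective values and ignore their path. Let $B$ be a compact set containing the iterates, and let $\hat\partial$ denote the Fr\'echet subdifferential. Define the near-critical points and values by
\begin{equation}\label{eq:ZV}
Z_\rho=\{\x\in B\cap\dom g:\|e\|\le\rho\text{ for some }e\in\hat\partial F(\x)\},\qquad V_\rho=F(Z_\rho).
\end{equation}
An iteration with residual of order $\rho$ produces a value in $V_\rho$ and lowers $F$ by at least order $\rho^2$. So the number of such iterations is at most the number of $\rho^2$-separated points that fit in $V_\rho$, up to constants.

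\paragraph{The KL property.}
A KL inequality confines the values that matter late in a run to one interval, of length $O(\rho^{1/(1-s)})$. For $s<1/2$, the count then gives $N(\epsilon)=O(\epsilon^{-(1-2s)/(1-s)})$. This exponent tends to $1$ as $s\to0$.

\paragraph{Sard's theorem.}
The count works just as well if the values are spread over many short intervals. On a ball of radius $h=\rho^{1/(p-1)}$, we replace $f$ by a Taylor polynomial and leave $g$ as it is. The near-critical values of the resulting function fill boundedly many intervals of length $O(\rho h)$. Since $F$ is strongly convex in $W$ on bounded sets, $O(h^{-d})$ balls suffice to cover $Z_\rho$, with $d=nK$. This gives $O(h^{1-d}/\rho)$ iterations at scale $\rho$.

\section{Comparison with existing work}

\paragraph{Proximal gradient methods under local smoothness.}
Line search methods converge subsequentially without a global Lipschitz constant \cite{KM22}. Convergence of their iterates, with rates, is proved in \cite{JKM23}, and in \cite{YHL25} for a method with extrapolation. Those rates assume the KL property. The acceptance tests of these methods charge for the length of a step, which rules out the behavior in Theorem~\ref{thm:limits}(a). For smooth definable objectives, Josz \cite{Jos23} obtains an $o(1/k)$ rate for the smallest gradient norm of the gradient method, also through the KL inequality.

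\paragraph{Complexity without the KL property.}
The exponent $2$ is sharp for steepest descent, by an example with unbounded iterates \cite{CGT10}. On a fixed function the bound can be refined to $o(\epsilon^{-2})$ \cite{GST25}. If the dimension may grow with $1/\epsilon$, no order of smoothness lets a deterministic first-order method beat $\epsilon^{-8/5}$ \cite{CDHS21}. In fixed dimension, smaller exponents are known for different algorithms, which search the domain on a grid \cite{Vav93}. Another approach perturbs the objective, to obtain generic nondegeneracy \cite{DIL16} or smoothed complexity bounds \cite{CC26}.

\paragraph{Near-critical values.}
Bounding near-critical values by local polynomial approximation is Yomdin's idea \cite{Yom83}. When $g=0$, our estimate of $V_\rho$ is his quantitative Sard theorem. Tadi\'c and Doucet \cite{TD17} used that theorem to bound the asymptotic bias of stochastic gradient search. For the definable pieces we select a curve through the near-critical set, following Kurdyka and D'Acunto \cite{Kur98,DK06}. Our lower bound builds on Peano's curve \cite{Pea90} and on Whitney's function that is not constant on an arc of critical points \cite{Whi35}.

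\paragraph{Comparison with existing results.}
Our bound applies to MAPG with fixed stepsizes on the unperturbed problem. It allows nonsmooth regularizers, and losses that are neither definable nor KL. To our knowledge, the resulting exact exponent has not been determined before, even for the projected gradient method, and the nonconvergence of MAPG under the KL property is also new.

\section{Optimization: Monotone accelerated proximal gradient method}

\subsection{Algorithm}

\begin{algorithm}[ht]
\caption{MAPG \cite{LL15,CZAB23}}\label{alg}
\begin{algorithmic}
\STATE Given $\x_0\in\dom g$ and $\alpha_x,\alpha_y>0$, set $\z_1=\x_1=\x_0$, $t_0=0$, $t_1=1$.
\FOR{$k=1,2,\dots$}
\STATE $a_k=t_{k-1}/t_k,\quad b_k=(t_{k-1}-1)/t_k,\quad t_{k+1}=(1+\sqrt{1+4t_k^2})/2$
\STATE $\y_k=\x_k+a_k(\z_k-\x_k)+b_k(\x_k-\x_{k-1})$
\STATE $\z_{k+1}\in\prox_{\alpha_yg}(\y_k-\alpha_y\nabla f(\y_k)),\quad \vv_{k+1}\in\prox_{\alpha_xg}(\x_k-\alpha_x\nabla f(\x_k))$
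\STATE $\x_{k+1}=\z_{k+1}$ if $F(\z_{k+1})\le F(\vv_{k+1})$ (\emph{accept}), and $\x_{k+1}=\vv_{k+1}$ otherwise (\emph{reject})
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Extrapolated weights.}
The point $\y_k$ can have negative weights, so $\nabla f(\y_k)$ may be undefined. In that case we set $\z_{k+1}=\vv_{k+1}$. Any other convention would do, since our upper bounds use only $F(\x_{k+1})\le F(\vv_{k+1})$.

\paragraph{Stepsizes.}
Fix a level $F_0\ge F(\x_0)$. Appendix~\ref{app:main} constructs a compact convex set $B$ around $\{F\le F_0\}$, as in \cite{CZAB23}. Let $R$ be its diameter and $L$ a Lipschitz constant of $\nabla f$ on $B$. We require
\begin{equation}\label{eq:step}
0<\alpha_x\le\min\{1,1/(2L)\},\qquad \alpha_y>0.
\end{equation}

\subsection{Convergence analysis}

For real $p\ge2$, call a function \emph{$p$-smooth} if it has derivatives up to order $j=\lceil p\rceil-1$, and those of order $j$ are H\"older continuous with exponent $p-j$ on compact sets. Its \emph{$p$-norm} on a set is the largest of this H\"older constant and the suprema of the norms of its derivatives of orders $0,\dots,j$.

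\begin{assumption}\label{as:l}
Each $l_j$ is $p$-smooth on $\R^n$, for some $p\ge2$.
\end{assumption}
\begin{assumption}\label{as:r}
The function $r$ is proper, lower semicontinuous and bounded below, and each $l_j+r$ is coercive.
\end{assumption}
\begin{assumption}\label{as:def}
The function $r$ is definable in an o-minimal structure on the real field.
\end{assumption}

With $p=2$, the first two assumptions follow from those of \cite{CZAB23}. The third is needed only to obtain exponents below $2$. It holds for every semialgebraic $r$, including ridge, elastic net, OSCAR and the indicators of spheres, polytopes and Stiefel manifolds. It also holds for all $\ell_q$ penalties; see \cite{vdD98,Wil96}. The losses need not be definable, so these assumptions do not imply the KL property.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:l} and \ref{as:r} hold. Every run of Algorithm~\ref{alg} with $F(\x_0)\le F_0$ and stepsizes \eqref{eq:step} has the following properties.
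\begin{itemize}
\item[(i)] The sequence $\{\x_k\}$ is bounded, and all its limit points are critical for $F$.
\item[(ii)] Under Assumption~\ref{as:def}, for all $\epsilon\in(0,1]$,
\begin{equation}\label{eq:main}
N(\epsilon)\le\frac{C}{\alpha_x}\,\epsilon^{-\beta},\qquad \beta=\min\Big\{2,\ 1+\frac{d-1}{p-1}\Big\},
\end{equation}
where $d=nK$ and $C$ does not depend on the run or the stepsizes. If $K\ge2$ and each $l_j+r$ is strongly convex, one can take $d=\min\{nK,K(K-1)/2\}$.
\item[(iii)] For least squares or logistic losses and semialgebraic $r$, we have $N(\epsilon)\le C'R/(\alpha_x\epsilon)$ for all $\epsilon>0$. The constant $C'$ depends only on $n$, $K$, $r$ and the number of records.
\item[(iv)] Let $\eta<1$, and for $i\ne j$ put
\[
\overline W_{ij}=\max\Big\{0,\ [W_0]_{ij}+\frac{\lambda_1/\mu-\lambda_2\eta}{\lambda_2(1-\eta)}\Big\}.
\]
If each $l_j+r$ is $m$-strongly convex with $m>2\|\Lap(\overline W)\|_2$, then $F$ has a unique global minimizer, and $\x_k$ converges to it linearly.
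\end{itemize}
\end{theorem}

\begin{proof}[Proof Sketch]
Part (i) follows \cite{CZAB23}. For (ii), we cover $V_\rho$ by intervals of total length $O(\rho^{(p-d)/(p-1)})$, count the iterations at each dyadic scale of the residual, and add. In (iii) the objectives form one definable family, so no Taylor approximation is needed. Part (iv) uses the fact that, at a near-critical point, an edge can have positive weight only if its two parameters are close. Appendices~\ref{app:main} and \ref{app:tech} give the full proof.
\end{proof}

\begin{remark}
Part (ii) is the main result. It gives $\min_{i\le k}G_i=O(k^{-1/\beta})$. For $C^\infty$ losses this is $O(k^{-1+\delta})$ for every $\delta>0$, in place of $O(k^{-1/2})$. The gain begins at $p>d$, and the constants can grow very quickly with the dimension. The bound concerns the residual. For the objective values, the rates of \cite{CZAB23} remain available when $F$ has the KL property.
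\end{remark}

\section{Worst-case examples}

The next theorem shows that neither the exponent in \eqref{eq:main} nor the threshold $p>d$ can be improved. It is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $p\ge2$, $d\ge1$, $K=1$, $n=d$ and $\alpha_x=\alpha_y=1$. There are a semialgebraic $r$ with compact domain, a point $\x_0$ and a constant $c>0$ with the following property. For every sufficiently small $\epsilon>0$, there is a loss with $p$-norm at most $1/2$ on $\R^d$ such that Assumptions~\ref{as:l}--\ref{as:def} and \eqref{eq:step} hold, and $G_k>\epsilon$ for all
\[
k\le\begin{cases}c\,\epsilon^{-\beta},&p\ne d,\\ c\,\epsilon^{-2}/\log^d(1/\epsilon),&p=d.\end{cases}
\]
\end{theorem}

The constant $C$ in \eqref{eq:main} is uniform over these examples. Thus the worst-case complexity has exact order $\epsilon^{-\beta}$, apart from a logarithmic gap at $p=d$. From the third iterate on, the runs in the proof are projected gradient runs on a ball, so the same conclusion holds for that method. We do not know whether MAPG has a smaller exponent when $r$ is convex, or whether $d=nK$ is best possible for each $K\ge2$.

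\appendix

\section{Proof of Theorem \ref{thm:limits}}\label{app:limits}

We drop the additive constant in $F$ and write $\bm e_i$ for the coordinate vectors. The recursion for $t_k$ gives $b_2=0$, $0.28<b_3<0.29$, and $0<b_k<a_k<1$ for $k\ge3$. Also $b_k\to1$, and $a_k=\sqrt{1-1/t_k}>0.79$ for $k\ge4$. We begin with a regularizer that traps the extrapolated sequence.

\begin{lemma}\label{lem:trap}
On $\R^d$, let $r$ be $0$ on the closed unit ball, let
\[
r(-201\bm e_1)=12000,\qquad r(-101\bm e_1)=6000,\qquad r(27\bm e_1)=30,
\]
and let $r=+\infty$ elsewhere. Let $l_1$ be differentiable and vanish outside the ball of radius $2$, with $|l_1|\le1$ and $\|\nabla l_1\|\le1$. Run MAPG from $\x_0=-201\bm e_1$ with $\alpha_x=\alpha_y=1$. Then $G_1=G_2=100$ and $\x_3=-\bm e_1$. For $k\ge3$, $\x_{k+1}$ is the projection of $\x_k-\nabla l_1(\x_k)$ onto the unit ball.
\end{lemma}

\begin{proof}
We have $\y_k=\x_k$ for $k=1,2$. From $\x_1$, the proximal cost is $12000$ for staying, $11000$ for $-101\bm e_1$, and at least $20000$ otherwise. From $\x_2=-101\bm e_1$, the best point of the ball is $-\bm e_1$, with cost $5000$, and the three isolated points cost at least $6000$. So $\x_3=-\bm e_1$.

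Put $P=27\bm e_1$. Suppose that $\|\x_k\|\le1$ and $\|\y_k-P\|\le8$. This holds for $k=3$, since $\y_3=(100b_3-1)\bm e_1$. Then $\nabla l_1(\y_k)=0$. The point $P$ costs at most $62$ and every other point at least $18^2/2$, so $\z_{k+1}=P$. In the step from $\x_k$ the projection costs at most $1/2$, so it equals $\vv_{k+1}$. The iteration rejects, since $F(P)=30>1\ge F(\vv_{k+1})$. Finally,
\[
\|\y_{k+1}-P\|\le(1-a_{k+1})\|\x_{k+1}-P\|+\|\x_{k+1}-\x_k\|\le0.21\cdot28+2<8,
\]
which completes the induction.
\end{proof}

\begin{proof}[Proof of (b)]
Take $d=1$ and $q=1/s>2$. Let $l_1(\theta)$ be $c|\theta|^q/q$ times a smooth cutoff that is supported in $[-2,2]$ and equals $1$ near $[-1,1]$. For small $c>0$, Lemma~\ref{lem:trap} applies and $L\le1/2$. The only critical point in $[-1,1]$ is $0$, where the KL inequality holds with exponent $s$. At the isolated points it is vacuous. For $k\ge3$, the numbers $u_k=|\x_k|$ satisfy $u_{k+1}=u_k-cu_k^{q-1}$. Hence $u_k\downarrow0$ and $u_{k+1}^{2-q}-u_k^{2-q}\to c(q-2)$. So $k^{q/(q-2)}u_k^q$ has a finite positive limit, and $q/(q-2)=1/(1-2s)$.
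\end{proof}

\begin{proof}[Proof of (a)]
Let $\alpha_x=\alpha\in(0,1)$ and $\alpha_y=3\alpha$. Take $l_1=0$ and $r(q,\xi)=\psi(q)+\xi^2/2$ on $\R^3\times\R$, where $\psi$ has the finite domain described below. Then $F$ is semialgebraic and has the KL property with $s=1/2$. Every $L>0$ is a Lipschitz constant of $\nabla f$.

\emph{The function $\psi$.} Let $P_j$, with $j$ taken modulo $8$, be the consecutive vertices of a regular octagon of side $1$ in the plane $q_3=0$. Put $D=P_1-P_0+10\bm e_3$, so $\|D\|^2=101$. Choose $M\ge4$ with $b_k\ge0.8$ for $k\ge M$. Define numbers $\delta_k\ge1$ by
\[
\delta_{M+1}=1,\qquad \delta_{k+1}=b_k\delta_k\quad(3\le k\le M),\qquad \delta_2=2\delta_3.
\]
Define points by $Q_M=P_0$ and $Q_{k-1}=Q_k-\delta_kD$ for $2\le k\le M$. Set $\alpha_y\psi(Q_1)=404\delta_3^2$ and $\alpha_y\psi(Q_2)=101\delta_3^2$. Set $\psi=0$ at $Q_3,\dots,Q_M$ and at all $P_j$, and $\psi=+\infty$ elsewhere. Start from $\x_0=(Q_1,1)$.

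\emph{The stepsize.} Write $\xi_k$ and $\zeta_k$ for the last coordinates of $\x_k$ and $\z_k$. The two proximal maps divide this coordinate by $1+\alpha$ and $1+3\alpha$. For a fixed finite pattern of acceptances and rejections, the last coordinates of $\x_k$ and $\y_k$ are rational functions of $\alpha$ that equal $1$ at $\alpha=0$. Choose $\alpha$ small enough that they are positive for $k\le M$ under every pattern. Choose it also outside the countable set where some $\xi_k$ vanishes. Since $\xi_k\ne0$, we get $F(\x_{k+1})\le F(\vv_{k+1})<F(\x_k)$ for all $k$.

\emph{The first $M$ iterations accept.} Suppose that $k\le M$ and all earlier iterations accepted and decreased $\xi$. The last coordinate of $\y_k$ then lies in $(0,\xi_k]$, so $0<\zeta_{k+1}<\xi_k/(1+\alpha)$. It remains to check that $\psi$ is no larger at $\z_{k+1}$ than at $\vv_{k+1}$. In this step and the next we write only the $q$-components.

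For $k=1$, the cost $\alpha_y\psi(q)+\|q-Q_1\|^2/2$ is $404\delta_3^2$ at $Q_1$ and $303\delta_3^2$ at $Q_2$. At the zeros of $\psi$, the third coordinate alone contributes at least $450\delta_3^2$. So $\z_2=Q_2$. Also $\vv_2\in\{Q_1,Q_2\}$, because $\alpha_x\le\alpha_y$. For $k=2$ we have $\y_2=Q_2$. Staying costs $101\delta_3^2$, moving to $Q_3$ costs half of that, and $Q_1$ costs more. The other zeros of $\psi$ cost at least $50(\delta_3+\delta_4)^2>72\delta_3^2$. So $\z_3=Q_3$. For $3\le k<M$ we have $\y_k=Q_{k+1}=\z_{k+1}$. Finally $\y_M=P_1+10\bm e_3$, whose nearest point in $\dom\psi$ is $P_1$. Thus $\x_M=P_0$ and $\x_{M+1}=P_1$.

\emph{Motion on the octagon.} We claim that if $k>M$ and $\x_k=P_j$, then $\vv_{k+1}=P_j$ and $\z_{k+1}=P_{j+1}$. The first equality is clear, and we prove the second by induction. If iteration $k-1$ rejected, then $\y_k=P_j+a_k(P_{j+1}-P_j)$ with $a_k>1/2$. If it accepted, then $\y_k=P_j+b_k(P_j-P_{j-1})$. Seen from the center of the octagon, this point is ahead of $P_j$ by an acute angle with tangent
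\[
\frac{b_k}{\sqrt2+(\sqrt2-1)b_k}\in(0.45,0.55).
\]
That angle lies between $\pi/8$ and $\pi/4$. In both cases $P_{j+1}$ is the unique nearest vertex, at distance at most $1$. The points $Q_1,\dots,Q_{M-1}$ are at distance at least $10$. This proves the claim.

\emph{Infinitely many iterations accept.} Suppose instead that all late iterations reject. Then $\nu_k=\zeta_k/\xi_k$ eventually satisfies $|\nu_k|>1$ and
\[
\nu_{k+1}=\frac{1+\alpha}{1+3\alpha}\,(a_k\nu_k+1-a_k-\alpha b_k).
\]
These maps are uniform contractions and $a_k,b_k\to1$. Hence $\nu_k\to-(1+\alpha)/2\in(-1,0)$, a contradiction. Since $|\xi_{k+1}|\le|\xi_k|/(1+\alpha)$, the limit points are exactly the eight points $(P_j,0)$.

If instead $\alpha_y=\alpha_x$ and $\x_0=(Q_1,0)$, the same computation of the $q$-components shows that every iteration accepts.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

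We use two facts about o-minimal structures \cite[Chapters 3, 6 and 7]{vdD98}. By definable choice, every definable family of nonempty sets has a definable selection. By cell decomposition, for a definable family of maps from subsets of $\R$ to $\R^D$, each domain splits into a uniformly bounded number of points and open intervals, such that on each interval the map is $C^1$ with monotone coordinates.

\begin{lemma}\label{lem:def}
Let $H_a:\R^D\to\R\cup\{+\infty\}$ be a definable family of functions. There is a constant $J$ such that for every $a$, every $\rho>0$ and every closed ball $U$ of radius $h$, the set
\[
\{H_a(\x):\x\in U\cap\dom H_a,\ \|e\|\le\rho\text{ for some }e\in\hat\partial H_a(\x)\}
\]
is a union of at most $J$ intervals, possibly single points, of total length at most $J\rho h$.
\end{lemma}

\begin{proof}
The condition on $\x$ is definable jointly in $(\x,a,\rho,U)$. For each $t$ in the displayed set, select such a point $\gamma(t)$ with $H_a(\gamma(t))=t$, definably in all parameters. Split the domain of $\gamma$ as above. Let $t$ lie in one of the open intervals, and take $e\in\hat\partial H_a(\gamma(t))$ with $\|e\|\le\rho$. Then
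\[
t'-t\ge\langle e,\gamma'(t)\rangle(t'-t)+o(|t'-t|)
\]
as $t'\to t$ from either side. So $\langle e,\gamma'(t)\rangle=1$ and $\|\gamma'(t)\|\ge1/\rho$. A curve in $U$ with monotone coordinates has length at most $2Dh$. The interval therefore has length at most $2D\rho h$.
\end{proof}

We now prove parts (i) and (ii) for general $f$ and $g$. Appendix~\ref{app:check} verifies the hypotheses for \eqref{eq:model}.

\begin{theorem}\label{thm:general}
Write $\x=(u,\omega)\in\R^d\times\R^{d'}$, with $d\ge1$ and $d'\ge0$. Let $\mathcal C=\mathcal C_1\times\mathcal C_2$ be closed and convex. Consider the following conditions on $F=f+g$.
\begin{itemize}
\item[A.1] $g=g_1(u)+g_2(\omega)$ is proper, lower semicontinuous and bounded below, $\dom g\subset\mathcal C$, and $F$ is coercive.
\item[A.2] $f$ is $p$-smooth on an open set containing $\mathcal C$, with $p\ge2$.
\item[A.3] For all compact convex $B_i\subset\mathcal C_i$ there is $m>0$ such that $f(u,\cdot)+g_2$ is $m$-strongly convex on $B_2$ for every $u\in B_1$. (This is vacuous if $d'=0$.)
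\item[A.4] $g$ is definable in an o-minimal structure on the real field.
\end{itemize}
Under A.1 and A.2, every run with $F(\x_0)\le F_0$ and stepsizes \eqref{eq:step} is bounded and has only critical limit points. Under A.1--A.4, it satisfies \eqref{eq:main}. The constant $C$ depends only on $d,d',p,g,B,m$ and on upper bounds for $F_0-\inf F$ and the $p$-norm of $f$ on $B$.
\end{theorem}

\begin{proof}
Write $\alpha=\alpha_x$.

\emph{Step 1: descent.} This step follows \cite{CZAB23}. The set $S=\{F\le F_0\}$ is compact. The numbers $G_f=\max_S\|\nabla f\|$ and $G_g=\sup_Sg-\inf g$ are finite. Let $B=B_1\times B_2\subset\mathcal C$ be compact and convex, and contain every point of $\mathcal C$ within distance $2G_f+\sqrt{2G_g}$ of $S$. If $\x_k\in S$, the definition of $\vv_{k+1}$ gives
\begin{equation}\label{eq:prox}
g(\vv_{k+1})+\langle\nabla f(\x_k),\vv_{k+1}-\x_k\rangle+\frac1{2\alpha}\|\vv_{k+1}-\x_k\|^2\le g(\x_k).
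\end{equation}
Since $\alpha\le1$, the distance $\delta=\|\vv_{k+1}-\x_k\|$ satisfies $\delta^2/2\le G_g+G_f\delta$. Hence $\vv_{k+1}\in B$. Adding the descent lemma on $B$ to \eqref{eq:prox} and using $\alpha L\le1/2$, we get
\begin{equation}\label{eq:descent}
F(\x_{k+1})\le F(\vv_{k+1})\le F(\x_k)-\frac\alpha4G_k^2.
\end{equation}
By induction, $\x_k\in S$ and \eqref{eq:descent} holds for all $k$. Summing gives
\begin{equation}\label{eq:classical}
N(\epsilon)\le4(F_0-\inf F)/(\alpha\epsilon^2).
\end{equation}
The optimality condition for $\vv_{k+1}$ shows that
\begin{equation}\label{eq:subgrad}
e_k:=\nabla f(\vv_{k+1})-\nabla f(\x_k)+\frac{\x_k-\vv_{k+1}}\alpha\in\hat\partial F(\vv_{k+1}),\qquad\|e_k\|\le2G_k.
\end{equation}
Suppose that $\x_k\to\x^*$ along a subsequence. Since $G_k\to0$, also $\vv_{k+1}\to\x^*$ along it. Comparing $\vv_{k+1}$ with $\x^*$ in the proximal problem gives $\limsup g(\vv_{k+1})\le g(\x^*)$. By lower semicontinuity, $F(\vv_{k+1})\to F(\x^*)$. Then \eqref{eq:subgrad} puts $0$ in the limiting subdifferential $\partial F(\x^*)$.

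\emph{Step 2: counting.} Let $n_\rho$ be the number of $k$ with $\rho/4<G_k\le\rho/2$. For these $k$, \eqref{eq:subgrad} gives $F(\vv_{k+1})\in V_\rho$, with $V_\rho$ as in \eqref{eq:ZV}. For two such indices $k<k'$, \eqref{eq:descent} gives
\[
F(\vv_{k'+1})<F(\x_{k'})-\alpha\rho^2/64\le F(\vv_{k+1})-\alpha\rho^2/64.
\]
So if $V_\rho$ is covered by $J_\rho$ intervals of total length $\ell_\rho$, then
\begin{equation}\label{eq:count}
n_\rho\le J_\rho+\frac{64\,\ell_\rho}{\alpha\rho^2}.
\end{equation}

\emph{Step 3: covering the near-critical points.} Let $\rho\le1$ and $h=\rho^{1/(p-1)}\in[\rho,1]$. Take $(u,\omega),(u',\omega')\in Z_\rho$, with subgradients of norm at most $\rho$ whose $\omega$-components are $e$ and $e'$. The function $f(u,\cdot)+g_2$ has the Fr\'echet subgradient $e$ at $\omega$. At $\omega'$ it has the Fr\'echet subgradient $e'+\nabla_\omega f(u,\omega')-\nabla_\omega f(u',\omega')$. Strong convexity on $B_2$ yields
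\[
m\|\omega-\omega'\|\le2\rho+L\|u-u'\|.
\]
Cover $B_1$ by $O(h^{-d})$ cubes of side $h$. The part of $Z_\rho$ above each cube has diameter $O(h)$. Thus $Z_\rho$ is covered by $O(h^{-d})$ balls of radius $O(h)$ centered in $Z_\rho$.

\emph{Step 4: covering the near-critical values.} Let $U$ be one of these balls, and let $P$ be the Taylor polynomial of $f$ of degree $\lceil p\rceil-1$ at its center. On the convex set $U\cap B$,
\[
|f-P|=O(h^p)=O(\rho h),\qquad\|\nabla f-\nabla P\|=O(h^{p-1})=O(\rho).
\]
Hence $P+g$ has a Fr\'echet subgradient of norm $O(\rho)$ at every point of $Z_\rho\cap U$. As $P$ ranges over all polynomials of at most this degree, the functions $P+g$ form one definable family. By Lemma~\ref{lem:def}, the set $(P+g)(Z_\rho\cap U)$ is covered by $O(1)$ intervals of total length $O(\rho h)$. Widening each interval by $O(\rho h)$ covers $F(Z_\rho\cap U)$. Adding over the balls, we can take $J_\rho=O(h^{-d})$ and $\ell_\rho=O(\rho h^{1-d})$.

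\emph{Step 5: summation.} Since $\alpha\rho\le h$, \eqref{eq:count} gives
\[
n_\rho=O\Big(\frac{h^{1-d}}{\alpha\rho}\Big)=O\big(\alpha^{-1}\rho^{-1-(d-1)/(p-1)}\big).
\]
Every $k$ with $\epsilon<G_k\le1/2$ is counted by $n_\rho$ for some $\rho\in\{1,1/2,1/4,\dots\}$ with $\rho>2\epsilon$. Sum this geometric series, and bound $N(1/2)$ by \eqref{eq:classical}. The result is $N(\epsilon)=O(\alpha^{-1}\epsilon^{-1-(d-1)/(p-1)})$. Together with \eqref{eq:classical}, this proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Regard the records, $W_0$ and $(\lambda_1,\lambda_2,\mu,\eta)$ as parameters. The objectives \eqref{eq:model} then form one family definable in the real exponential field, which is o-minimal \cite{Wil96}. Apply Lemma~\ref{lem:def} to this family and to a ball of radius $R$ containing $B$. For $\rho\le2R/\alpha$, \eqref{eq:count} gives
\[
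n_\rho\le J+\frac{64JR}{\alpha\rho}\le\frac{66JR}{\alpha\rho}.
\]
Since $G_k\le R/\alpha$, it suffices to sum over $\rho=2^{1-i}R/\alpha>2\epsilon$ with $i\ge0$. This gives $N(\epsilon)\le66JR/(\alpha\epsilon)$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We build a long curve, and then a loss whose gradient steps follow it exactly. Constants in this appendix depend only on $p$, $d$ and the order of any derivative being bounded. For an integer $M\ge1$, put
\[
\Lambda=3^{d/p},\qquad D_M=\sum_{j=0}^{M-1}3^{M-j}\Lambda^j.
\]

\begin{lemma}\label{lem:curve}
There are $T\ge3^{Md}-1$ and a $C^\infty$ curve $\gamma:\R\to\R^d$ with these properties.
\begin{itemize}
\item[(a)] $\gamma(t)=t\bm e_1$ for $t\le-1$, and $\|\gamma(t)\|\le2\sqrt d\,D_M$ for $-1\le t\le T$.
\item[(b)] Each derivative of $\gamma$ of positive order is bounded independently of $M$, and $\|\gamma'\|\le1$.
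\item[(c)] $\|\gamma(t)-\gamma(t')\|\ge|t-t'|/2$ whenever $|t-t'|\le1/2$.
\item[(d)] $|t-t'|\le C(H+H^p)$ for all $t,t'\le T$, where $H=\|\gamma(t)-\gamma(t')\|$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Ordering the grid.} We use Peano's ordering of $\{0,\dots,3^M-1\}^d$. Write an index with $Md$ ternary digits and deal them cyclically to the $d$ coordinates, most significant first. Replace a digit $a$ by $2-a$ if the earlier digits dealt to other coordinates have odd sum. This is a bijection. It starts at $0$ and visits the points of each triadic cube consecutively.

Increasing the index by one raises one digit and turns all later digits from $2$ to $0$. The coordinate that receives the raised digit changes by $\pm1$. In the other coordinates the parity flips, which cancels the change of digits. So consecutive points are neighbors in the grid.

\emph{Stretching.} Apply to each coordinate the map $X$ with $X(0)=0$ and $X(i)-X(i-1)=\Lambda^{\nu(i)}$, where $3^{\nu(i)}$ is the largest power of $3$ dividing $i$. Then $X(3^M-1)\le D_M$. Let $\Pi:[0,T]\to\R^d$ be the polygon through the stretched points in order, parametrized by arc length. Its edges are parallel to the axes and have length at least $1$, so $T\ge3^{Md}-1$.

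For $0\le j\le M$, call the convex hull of a stretched triadic cube with $3^j$ points per side a $j$-box. In each coordinate, the $j$-boxes are separated by open gaps of length at least $\Lambda^j$. The polygon consists of one arc in each $j$-box, and of single edges between consecutive boxes, which we call $j$-bridges. Each bridge crosses one gap in one coordinate. An edge of length $\Lambda^i$ is an $i$-bridge. So the arc in a $j$-box has length $0$ if $j=0$, and otherwise length at most
\[
\sum_{i<j}3^{(j-i)d}\Lambda^i\le C3^{jd}=C\Lambda^{jp}.
\]

\emph{Property (d) for $\Pi$.} Take two points of the polygon at distance $H$. If $\Lambda^M\le3H$, the whole polygon has length at most $CH^p$. Otherwise let $j\ge0$ be least with $\Lambda^j>3H$.

Suppose the two points lie in the same gap of the same coordinate. Their other coordinates cannot be separated by a gap. So they lie on bridges between the same two boxes, hence on the same bridge, and the arc between them has length $H$.

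In all other cases, a point that lies in a gap is within $H$ of an end of its bridge. Move it to that end. The resulting points are within $3H<\Lambda^j$ of each other, so they lie in the same $j$-box. The arc between the original points thus has length at most $2H$ if $j=0$, and at most $2H+C(3\Lambda H)^p$ otherwise.

Extend $\Pi$ by $\Pi(t)=t\bm e_1$ for $t<0$, and by continuing its last edge for $t>T$. Property (d) persists on $(-\infty,T]$. Indeed $\Pi([0,T])$ lies in the nonnegative orthant, so $\|\Pi(t)-\Pi(t')\|^2\ge t^2+\|\Pi(t')\|^2$ for $t<0\le t'\le T$.

\emph{Smoothing.} By (d), there is $c_0>0$ such that $\|\Pi(t)-\Pi(t')\|\ge c_0$ when $t,t'\le T$ and $|t-t'|\ge1/2$. Let $\gamma$ be the convolution of $\Pi$ with a smooth even probability density supported in $[-\delta,\delta]$, where $\delta=\min\{c_0/4,1/10\}$. Properties (a) and (b) follow directly.

The derivative $\Pi'$ takes at most two values on an interval of length less than $1$, and two distinct such values are orthogonal unit vectors. Any average of them has norm at least $1/\sqrt2$. This proves (c), and hence (d) for $|t-t'|\le1/2$. For the remaining pairs, smoothing changes the distance by at most $2\delta\le c_0/2$, so (d) is inherited from $\Pi$.
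\end{proof}

We use Whitney's extension theorem in the following form \cite[Chapter VI, Theorem 4]{Ste70}. Suppose that each point $\x$ of a closed set $E\subset\R^d$ carries a polynomial $P_{\x}$ of degree less than $p$, and that
\begin{equation}\label{eq:whitney}
|\partial^aP_{\x}(\x)|\le A,\qquad|\partial^a(P_{\x}-P_{\x'})(\x')|\le A\|\x-\x'\|^{p-|a|}
\end{equation}
for all $\x,\x'\in E$ and all multi-indices with $|a|<p$. Then some function on $\R^d$ with $p$-norm at most $CA$ has Taylor polynomial $P_{\x}$ at each $\x\in E$. The constant $C$ does not depend on $E$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $h>0$ be small, and let $M$ be the largest integer with $2\sqrt d\,D_M\le1/h$. Then $E=h\gamma([-1/h,T])$ lies in the unit ball and starts at $-\bm e_1$. For $\sigma\in(0,1/2]$, put
\[
w(t)=\frac{\gamma(t+\sigma)-\gamma(t)}\sigma.
\]
We have $1/2\le\|w\|\le1$, and the derivatives of $w$ are bounded uniformly in $\sigma$ and $M$.

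\emph{A local potential.} By Lemma~\ref{lem:curve}(b), (c) and the implicit function theorem, the equation $\langle\x-\gamma(S),\gamma'(S)\rangle=0$ has a unique smooth solution $S(\x)$ near $t$, for $\x$ in a ball about $\gamma(t)$. The radius of the ball and the bounds on the derivatives of $S$ are uniform. On this ball define
\[
\Phi(\x)=-\int_0^{S(\x)}\langle w(\tau),\gamma'(\tau)\rangle\,d\tau-\big\langle w(S(\x)),\x-\gamma(S(\x))\big\rangle.
\]
By uniqueness, there is a constant $\delta_0>0$ with the following property. When $|t-t'|\le\delta_0$, the point $\gamma(t')$ lies in the ball for $t$, and the definitions for $t$ and $t'$ agree near it. The derivatives of $\Phi$ of positive order are uniformly bounded. At $\x=\gamma(t)$ the terms containing $\nabla S$ cancel or vanish, and we obtain
\[
\nabla\Phi(\gamma(t))=-w(t),\qquad|\Phi(\gamma(t))-\Phi(\gamma(t'))|\le|t-t'|.
\]

\emph{Extension.} We check the second condition in \eqref{eq:whitney} for the Taylor polynomials of $\Phi$ at $\gamma(t)$ and $\gamma(t')$, with $t,t'\le T$. If $|t-t'|\le\delta_0$, it follows from Taylor's theorem. Otherwise Lemma~\ref{lem:curve}(d) bounds $H=\|\gamma(t)-\gamma(t')\|$ below by a positive constant, and gives $|t-t'|\le CH^p$. The two values of $\Phi$ then differ by at most $CH^p$. Every other term in the remainder of order $a$ is a bounded derivative times a power $H^i$ with $i<p-|a|$. This proves the condition with a uniform constant.

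Now attach to each point of $E$ the Taylor polynomial of $h^p\Phi(\cdot/h)$. The second condition is invariant under this scaling. The first is clear for $|a|\ge1$. For $a=0$ it follows from $|\Phi(\gamma(t))|\le|t|\le Ch^{-p}$, again by (d).

Extend these data to $\R^d$, and multiply by a fixed smooth cutoff that equals $1$ near the unit ball and is supported in the ball of radius $2$. The $p$-norm of the product is bounded independently of $h$ and $\sigma$. Multiplying by a small constant $c_1\in(0,1/2]$ gives a loss $l_1$ with $p$-norm at most $1/2$ and
\[
\nabla l_1(h\gamma(t))=-c_1h^{p-1}w(t),\qquad-1/h\le t\le T.
\]

\emph{The run.} Given $\epsilon$, define $h$ by $c_1h^{p-1}=4\epsilon$ and set $\sigma=c_1h^{p-2}$. Then
\[
h\gamma(t)-\nabla l_1(h\gamma(t))=h\gamma(t+\sigma).
\]
Take $r$ and $\x_0$ from Lemma~\ref{lem:trap}. That lemma gives $\x_{3+i}=h\gamma(-1/h+i\sigma)$ as long as the argument of $\gamma$ is at most $T$. Each of these steps has length at least $h\sigma/2=2\epsilon$. Hence $G_k>\epsilon$ for all $k\le T/\sigma$.

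By the choice of $M$, $D_M$ has order $1/h$. It also has order $3^M$ if $p>d$, order $M3^M$ if $p=d$, and order $3^{Md/p}$ if $p<d$. In these three cases $T\ge3^{Md}-1$ is at least a constant times $h^{-d}$, $h^{-d}/\log^d(1/h)$ and $h^{-p}$, respectively. Dividing by $\sigma=c_1h^{p-2}$ and substituting $h^{p-1}=4\epsilon/c_1$ proves the theorem.
\end{proof}

\section{Technical details}\label{app:tech}

\subsection{Verification of A.1--A.4}\label{app:check}

Take $\mathcal C=\{(\Theta,W):W\ge0\}$. On this set $\mu I+\Lap(W)\succeq\mu I$, so A.2 holds. The Laplacian term is nonnegative. The two terms with factor $\lambda_2$ together grow at least linearly in $W$, while the log-determinant grows logarithmically. With Assumption~\ref{as:r}, this gives A.1. Assumption~\ref{as:def} gives A.4.

For A.3, first take $u=\Theta$ and $\omega=W$, so $d=nK$. With $A=\mu I+\Lap(W)$, the second derivative of $f$ in a direction $\Delta$ of the weights is at least
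\[
\lambda_1\|A^{-1/2}\Lap(\Delta)A^{-1/2}\|_F^2\ge\lambda_1\|\Delta\|_F^2/\|A\|_2^2.
\]
This is uniformly positive on bounded sets, and the part of $g$ that depends on $W$ is convex. If each $l_j+r$ is strongly convex, we may instead take $u=W$ and $\omega=\Theta$, because the Laplacian term is convex in $\Theta$ for $W\ge0$. Then $d=K(K-1)/2$. This completes the proof of Theorem~\ref{thm:main}(i) and (ii).

\subsection{Convergence to the global minimizer}

We prove Theorem~\ref{thm:main}(iv). Use the coordinates $w=(W_{ij})_{i<j}$ and put $\tau=2\lambda_2(1-\eta)$. On $w\ge0$, the terms of $F$ that depend only on $W$ form a smooth $\tau$-strongly convex function $Q(w)$. Since $(\mu I+\Lap(W))^{-1}\preceq I/\mu$,
\[
\partial_{ij}Q(w)\ge-2\lambda_1/\mu-\tau[W_0]_{ij}+2\lambda_2\eta\ge-\tau\overline W_{ij}.
\]

Let $e\in\hat\partial F(\x)$ with $\|e\|\le\rho$. In the linear form $\langle e,\cdot\rangle$, the coefficient of $w_{ij}$ is at most $2\rho$. This coefficient equals
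\[
\tfrac12\|\theta_i-\theta_j\|^2+\partial_{ij}Q(w)-\nu_{ij},
\]
for a multiplier $\nu_{ij}\ge0$ with $\nu_{ij}w_{ij}=0$. Therefore
\begin{equation}\label{eq:edge}
\|\theta_i-\theta_j\|\le s_{ij}+\sqrt{2\nu_{ij}},\qquad s_{ij}=\sqrt{2\tau\overline W_{ij}+4\rho}.
\end{equation}

Take any $\x'=(\Theta',W')\in\dom g$. Put $\Xi=\Theta'-\Theta$ and $\delta=w'-w$, and let $\xi_{ij}$ be column $i$ minus column $j$ of $\Xi$. Strong convexity of $Q$ and of each $l_j+r$, together with an exact expansion of the Laplacian term, gives
\begin{multline*}
F(\x')-F(\x)-\langle e,\x'-\x\rangle\ge\frac m2\|\Xi\|_F^2+\frac\tau2\|\delta\|^2\\
+\sum_{i<j}\Big[\frac12w'_{ij}\|\xi_{ij}\|^2+\delta_{ij}\langle\theta_i-\theta_j,\xi_{ij}\rangle+\nu_{ij}w'_{ij}\Big].
\end{multline*}
Each bracket is at least $-s_{ij}|\delta_{ij}|\,\|\xi_{ij}\|$. This is immediate from \eqref{eq:edge} if $\nu_{ij}=0$. If $\nu_{ij}>0$, then $\delta_{ij}=w'_{ij}\ge0$, and the terms left over after applying \eqref{eq:edge} equal $\frac12w'_{ij}(\|\xi_{ij}\|-\sqrt{2\nu_{ij}})^2\ge0$. By Cauchy--Schwarz, the sum is at least
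\[
-\big(2\tau\|\Lap(\overline W)\|_2+4K\rho\big)^{1/2}\|\delta\|\,\|\Xi\|_F.
\]
Since $m>2\|\Lap(\overline W)\|_2$, there are $\kappa,\rho_0>0$ such that
\begin{equation}\label{eq:global}
F(\x')\ge F(\x)+\langle e,\x'-\x\rangle+\kappa\|\x'-\x\|^2\quad\text{for all }\x',\text{ whenever }\|e\|\le\rho_0.
\end{equation}

A global minimizer $\x^*$ exists by coercivity. Taking $\x=\x^*$ and $e=0$ gives $F(\x')-F(\x^*)\ge\kappa\|\x'-\x^*\|^2$, so it is unique. For large $k$, apply \eqref{eq:global} with $\x=\vv_{k+1}$, $e=e_k$ and $\x'=\x^*$. By \eqref{eq:subgrad} and \eqref{eq:descent},
\[
F(\vv_{k+1})-F(\x^*)\le\frac{G_k^2}\kappa\le\frac4{\kappa\alpha_x}\big(F(\x_k)-F(\vv_{k+1})\big).
\]
Hence $F(\x_{k+1})-F(\x^*)\le\frac4{4+\kappa\alpha_x}(F(\x_k)-F(\x^*))$ for all large $k$. The quadratic growth at $\x^*$ then gives linear convergence of the iterates. \qed

\end{document}
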